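# Uniformly Superlinear Running Time for Convex Optimization with Semialgebraic Regularizers under Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The superlinear running time of Newton-type methods for regularized optimization is known only in a neighborhood of a solution, and this neighborhood can be arbitrarily small for nearly degenerate problems. We prove bounds that involve no such neighborhood. We assume a convex loss with Lipschitz gradient and Hessian, global quadratic growth, and exact real arithmetic with exact proximal mappings and generalized Jacobians. For the $\ell_1$, group and nuclear norms, and for second-order and semidefinite cone constraints in dimension $n$, relative accuracy $\varepsilon$ is reached with $O(n^2\log\log(1/\varepsilon))$ oracle calls plus a number of calls independent of $\varepsilon$. That number is polynomial in $n$ and in the logarithms of the condition number and the scaled initial distance. Each call is accompanied by $O(n^2)$ arithmetic operations. Neither strict complementarity nor uniqueness of the solution is needed. A bound of the same form holds for every convex semialgebraic regularizer, with constants depending only on the regularizer. The proof shows that, at every point, the proximal mapping satisfies a uniform semismoothness estimate away from a bounded number of critical scales. For a class of strongly convex problems with $N$ such scales, we determine the deterministic oracle complexity to be $N\log_2\log_2(1/\varepsilon)\pm O(N\log 2N)$.

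**Keywords** Regularized optimization · Superlinear convergence · Semismooth Newton method · Complexity · Degenerate solutions

## 1 Introduction

We study the problem

$$\min_{x\in\mathcal E}\ F(x):=f(x)+\Psi(x) \tag{1}$$

on an $n$-dimensional Euclidean space $\mathcal E$. The loss $f$ is convex with an $L$-Lipschitz gradient, the regularizer $\Psi$ is convex, proper and closed, and the solution set $\Omega$ is nonempty. Proximal Newton methods for (1) converge superlinearly under suitable conditions, but each iteration must solve a subproblem

$$\min_p\ \langle\nabla f(x),p\rangle+\tfrac12\langle p,Hp\rangle+\Psi(x+p). \tag{2}$$

A linearly convergent solver spends a fixed amount of work on each digit of (2). The fast outer rate therefore does not give a fast rate in running time.

Lee [13] obtained superlinear convergence in running time for partly smooth $\Psi$. His method waits until the iterates identify the active manifold and then takes Newton steps on it. The guarantee requires the nondegeneracy condition $0\in\operatorname{relint}\partial F(x^*)$, and it starts only after identification. The wait cannot be bounded in terms of the usual constants of the problem.

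**Example 1.** Let $F(x)=\frac12(x-1+d)^2+|x|$ with $0<d<1$. The solution $0$ is nondegenerate and its active manifold is $\{0\}$. Solving (2) exactly with $H=2$, starting from $x^0=1$, gives $x^{t+1}=\max\{0,(x^t-d)/2\}$. Identification takes at least $\log_2(1+1/d)$ iterations, although the curvature of $f$ and the initial distance both equal one.

The local theory of semismooth Newton methods has the same limitation. Near $\operatorname{diag}(d,-d)$, the projection onto the semidefinite cone has second derivatives of order $1/d$, so the region of quadratic convergence supplied by that theory shrinks with $d$. For a given accuracy $\varepsilon$, local results thus leave open whether the worst-case cost is any smaller than $\log(1/\varepsilon)$.

In this work, we show that its dependence on $\varepsilon$ is $\log\log(1/\varepsilon)$. Suppose that $\nabla^2f$ is $L_2$-Lipschitz and that $F$ has global quadratic growth with modulus $\mu\le L$. Put $\kappa=1+2L/\mu$ and $d_0=\operatorname{dist}(x^0,\Omega)$. For the regularizers of Definition 2, which include those named in the abstract, Theorem 5 finds a point within $\varepsilon d_0$ of $\Omega$ using

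$$O\Big(n^2\log\log\frac4\varepsilon+n^2\Big[n\log(n\kappa)+\log\Big(2+\frac{L_2d_0}{L}\Big)\Big]\log\kappa\Big) \tag{3}$$

oracle calls, with $O(n^2)$ further operations per call. A call consists of one gradient, one proximal mapping, and one product with each of their Jacobians, all computed exactly. No complementarity margin, smallest nonzero entry or eigenvalue gap appears in (3).

In particular, if $\Psi$ is a group norm and $H\succ0$ has condition number $O(\kappa)$, then (2) is solved in

$$O\big(n^4\log\log(4/\varepsilon)+n^5\log^2(n\kappa)\big)$$

arithmetic operations and square roots, whatever the linear term and the group weights are.

The reason is that near-degeneracy obstructs Newton's method only at a few distances from the solution. In Example 1, the problem looks smooth at distances much smaller than $d$. At distances much larger than $d$ it looks exactly degenerate, which does no harm to a semismooth Newton step. Only distances comparable to $d$ are difficult. We prove that every semialgebraic proximal mapping has a bounded number of such critical scales at each point. A slow method crosses each of them at a cost independent of $\varepsilon$, and fast steps cover the gaps.

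### 1.1 Related Work

Local superlinear convergence of the semismooth Newton method goes back to Qi and Sun [18]. Sun and Sun [20] proved strong semismoothness of the matrix absolute value. Bolte, Daniilidis and Lewis [4] proved semismoothness of locally Lipschitz tame mappings. These estimates are local at a fixed base point. Theorems 1 and 2 give versions whose constants hold at all base points and all radii.

Globalized Newton-type methods include [1, 16, 22, 26], and Lee and Wright [14] study proximal Newton-like methods at degenerate solutions. The superlinear guarantees in these works are local. Bounds on the identification time, such as [17], depend on the complementarity margin. Our assumptions do not contain those of [13], which allows partly smooth regularizers that are not semialgebraic and states rates under some weaker growth conditions.

Closest to our method for nonisolated solutions is the SuperPolyak method of Charisopoulos and Davis [5]. From it we take the ideas of collecting several linearizations of the residual norm and of pairing them with a fallback method. Their $\log\log(1/\varepsilon)$ bound depends on the radius and constant of a local regularity inequality along $\Omega$, and their one-step estimate has a constant exponential in $n$. We need no such inequality. A ridge term, analyzed by a determinant argument from online regression [2], keeps our constants polynomial.

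Global $\log\log(1/\varepsilon)$ bounds are known for quadratic minimization over one ball, by Ye [24], and for general real algebraic problems at a cost exponential in the dimension, by Renegar [19]. For polyhedral problems, bounds independent of margins are classical [11, 21, 23, 25]. They rest on a bounded number of combinatorial events, and our critical scales play that role for curved problems. Counting exceptional scales is also the principle of quantitative stratification in geometry [6]. We are not aware of an earlier bound like (3) for group norms, nuclear norms or semidefinite constraints.

### 1.2 Outline

Section 2 describes the setting. Section 3 bounds the number of critical scales. Section 4 gives the algorithms and their running times, and Section 5 proves the lower bound. Section 6 concludes.

## 2 Preliminaries

Logarithms are to base 2, $a_+=\max\{a,0\}$, and $\log_+a=(\log a)_+$. Matrix variables carry the Frobenius norm and linear mappings carry the operator norm. We write $F^*$ for the optimal value, and assume throughout that $f$ is twice continuously differentiable.

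For a Lipschitz mapping $P$, the Clarke Jacobian $\partial P(y)$ is the convex hull of the limits of derivatives of $P$ at points tending to $y$ [7]. Proximal mappings are nonexpansive, so the elements of their Clarke Jacobians have norm at most one.

Quadratic growth with modulus $\mu\in(0,L]$ and radius $\varrho\in(0,\infty]$ means that

$$F(x)-F^*\ge\tfrac\mu2\operatorname{dist}(x,\Omega)^2\quad\text{whenever }\operatorname{dist}(x,\Omega)\le\varrho. \tag{4}$$

We then put $\kappa=1+2L/\mu$. If $f$ is $\mu$-strongly convex, (4) holds with $\varrho=\infty$.

### 2.1 Algorithmic Framework

Define

$$g(x)=x-\nabla f(x)/L,\qquad P=\operatorname{prox}_{\Psi/L},\qquad T=P\circ g,\qquad G=I-T.$$

The mappings $g$ and $T$ are nonexpansive, and $\Omega=G^{-1}(0)$. We linearize $G$ using

$$\mathcal J(x)=\{I-Vg'(x):V\in\partial P(g(x))\}.$$

Every element of $\mathcal J(x)$ has norm at most 2.

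We work in exact real arithmetic with square roots. An *oracle call* at $x$ returns $G(x)$ and $J^\top G(x)$ for some $J\in\mathcal J(x)$. For spectral regularizers, a call includes an exact eigenvalue or singular value decomposition.

Our algorithms fall back on a routine $\mathrm{Halve}(x,\rho)$. Given $\|G(x)\|\le\rho$ and $\operatorname{dist}(x,\Omega)\le\kappa\rho$, it returns $x'$ with

$$\|G(x')\|\le\rho/2,\qquad\|x'-x\|\le2\kappa\rho. \tag{5}$$

### 2.2 Basic Properties

The first lemma is the standard passage from growth to an error bound; see [10].

**Lemma 1.** *If (4) holds and $\|G(x)\|<\mu\varrho/(2L)$, then*

$$\operatorname{dist}(x,\Omega)\le\kappa\|G(x)\|,\qquad F(T(x))-F^*\le\frac{2L^2}{\mu}\|G(x)\|^2.$$

*Proof.* Let $x^+=T(x)$ and $d=\operatorname{dist}(x^+,\Omega)$. The vector $L(g(x)-g(x^+))$ belongs to $\partial F(x^+)$ and has norm at most $L\|G(x)\|$. Convexity and (4) give

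$$\tfrac\mu2\,d\min\{d,\varrho\}\le F(x^+)-F^*\le L\|G(x)\|\,d.$$

Hence $d\le2L\|G(x)\|/\mu$, and both claims follow. ∎

**Lemma 2.** *Let $\operatorname{dist}(x,\Omega)\le d$ and $0<\tau\le d$. Each of the following finds $x'$ with $\|G(x')\|\le\tau$ and $\|x'-x\|\le2d$:*

1. *at most $2\lceil d/\tau\rceil$ proximal gradient steps;*
2. *$O(n^2\log(4d/\tau))$ ellipsoid steps, each using at most one evaluation of $G$ and $O(n^2)$ operations.*

*Part 2 holds for any nonexpansive $T$ with fixed point set $\Omega$.*

*Proof.* Choose $x^*\in\Omega$ within $d$ of $x$.

For part 1, let $x_j=T^j(x)$. The standard estimates [3] are $F(x_k)-F^*\le Ld^2/(2k)$ and $F(x_j)-F(x_{j+1})\ge\frac L2\|G(x_j)\|^2$. Both $\|G(x_j)\|$ and $\|x_j-x^*\|$ are nonincreasing. Summing over $k\le j<2k$ gives $\|G(x_{2k})\|\le d/k$, and $\|x_{2k}-x\|\le2d$.

For part 2, start from the ball $B(x,2d)$. If the current center $c$ lies outside this ball, cut with normal $c-x$. Otherwise return $c$ if $\|G(c)\|\le\tau$, and cut with normal $G(c)$ if not. Nonexpansiveness gives $\langle G(c),c-x^*\rangle\ge\frac12\|G(c)\|^2$, so every cut retains $B(x^*,\tau/2)$. Each step multiplies the volume by at most $e^{-1/(2n+2)}$ [12], which proves the bound. ∎

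Taking $d=\kappa\rho$ and $\tau=\rho/2$ implements Halve with $O(\kappa)$ proximal gradient steps or $O(n^2\log 2\kappa)$ ellipsoid steps.

## 3 Critical Scales of Proximal Mappings

Consider a Lipschitz mapping $P$ together with nonempty sets $\mathcal J(y)$ of linear mappings. Its linearization error at base point $z$ and radius $r$ is

$$E_P(z,r)=\sup\{\|P(y)-P(z)-J(y-z)\|:\ \|y-z\|<r,\ J\in\mathcal J(y)\}.$$

Except for $G$, we always use $\mathcal J=\partial P$. In that case, taking limits and convex combinations shows that the supremum may be restricted to points of differentiability, with $J=P'(y)$.

For a finite set $S\subset(0,\infty)$, let

$$\omega(r,S)=\max_{s\in S}\min\{r/s,\ s/r\},\qquad\omega(r,\emptyset)=0.$$

This number is small when $r$ is far, in ratio, from every element of $S$.

**Definition 1.** Let $N\ge1$, $C\ge1$, $\alpha\in(0,1]$ and $R\in(0,\infty]$. The mapping $P$ has *type* $(N,C,\alpha,R)$ if for every $z$ there is a set $S(z)$ of at most $N$ positive numbers, containing $R$ if $R<\infty$, such that

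$$E_P(z,r)\le C\,r\,\omega(r,S(z))^\alpha\qquad\text{for all }0<r<R.$$

The elements of $S(z)$ are the *critical scales* at $z$.

The scales may be arbitrarily small, and our algorithms never compute them. We begin with the matrix absolute value.

**Lemma 3.** *On symmetric $k\times k$ matrices, $Z\mapsto|Z|=(Z^2)^{1/2}$ has type $(k,\,12+2\sqrt k,\,1,\,\infty)$. The critical scales are the nonzero absolute values of the eigenvalues of $Z$.*

*Proof.* Write $Y=\sum_iy_iu_iu_i^\top$ and $Z=\sum_lz_lv_lv_l^\top$ in orthonormal eigenbases, with $\|Y-Z\|<r$. Then

$$\big\||Y|-|Z|\big\|^2=\sum_{i,l}(|y_i|-|z_l|)^2\langle u_i,v_l\rangle^2\le\|Y-Z\|^2.$$

The absolute value is differentiable exactly at nonsingular $Y$. In the basis $(u_i)$, its derivative $V$ multiplies entry $(i,j)$ by $(y_i+y_j)/(|y_i|+|y_j|)\in[-1,1]$. In particular $V[Y]=|Y|$, so the linearization error is $\Delta=V[Z]-|Z|$. Since $|Y|^2=Y^2$ and $|Z|^2=Z^2$,

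$$(|y_i|+|y_j|)\,\Delta_{ij}=\big[(|Y|-|Z|)^2-(Y-Z)^2\big]_{ij}. \tag{6}$$

Let $s_+$ be the smallest $|z_l|$ exceeding $r$, or $\infty$ if there is none. Let $s_-$ be the largest $|z_l|$ not exceeding $r$, or $0$ if there is none. Put $\mathcal I=\{i:|y_i|<s_+/2\}$. By (6), the part of $\Delta$ outside the block $\mathcal I\times\mathcal I$ has norm at most $4r^2/s_+$.

Let $\Pi$ project onto the span of $\{u_i:i\in\mathcal I\}$. The remaining block has norm at most $\|\Pi Z\Pi\|+\|\Pi|Z|\Pi\|$. In each of these two terms, the eigenvalues with $|z_l|\le r$ contribute at most $\sqrt k\,s_-$. For the other eigenvalues and $i\in\mathcal I$, we have

$$\langle u_i,(Y-Z)v_l\rangle=(y_i-z_l)\langle u_i,v_l\rangle,\qquad|y_i-z_l|\ge|z_l|/2.$$

Their contribution is therefore at most

$$\sum_{|z_l|>r}|z_l|\,\|\Pi v_l\|^2\le\sum_{|z_l|>r}\frac{4\|(Y-Z)v_l\|^2}{|z_l|}\le\frac{4r^2}{s_+}.$$

Altogether, $\|\Delta\|\le12r^2/s_++2\sqrt k\,s_-$. Both $r/s_+$ and $s_-/r$ are at most $\omega(r,S(Z))$. ∎

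**Definition 2.** A regularizer is *standard* if it is a sum over disjoint blocks of variables, with each term zero or one of the following:

1. a positive multiple of the nuclear norm on $\mathbb R^{p\times q}$, which includes absolute values and Euclidean norms;
2. the indicator of a spectral norm ball centered at zero in $\mathbb R^{p\times q}$, which includes Euclidean balls;
3. the indicator of the cone of $k\times k$ positive semidefinite matrices, which includes the half-line;
4. the indicator of a second-order cone of dimension at least three.

**Theorem 1.** *If $\Psi$ is standard, then $\operatorname{prox}_{\tau\Psi}$ has type $(3n,\,15\sqrt n,\,1,\,\infty)$ for every $\tau>0$. The blocks of Definition 2 contribute at most $2\min\{p,q\}+1$, $2\min\{p,q\}+1$, $k$ and $2$ critical scales, respectively.*

*Proof.* The semidefinite projection is $(Z+|Z|)/2$, so Lemma 3 applies directly.

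For the nuclear norm, the proximal mapping $P$ soft-thresholds singular values at some level $\nu>0$. With $\mathcal DZ=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$, we have

$$\mathcal DP(Z)=\mathcal DZ+\tfrac12\big(|\mathcal DZ-\nu I|-|\mathcal DZ+\nu I|\big).$$

If $P$ is differentiable at $Y$, then $\nu$ is not a singular value of $Y$, so both matrices $\mathcal DY\pm\nu I$ are nonsingular. Since $\mathcal D/\sqrt2$ is an isometry, Lemma 3 gives the constant $12+2\sqrt{p+q}$. The scales are among $\nu/\sqrt2$ and $|\sigma_l(Z)\pm\nu|/\sqrt2$, where $\sigma_l$ denotes the singular values. The projection onto a spectral norm ball has the form $I-P$ and has the same linearization error.

For the cone $\{(t,x):\|x\|\le t\}$, any two points lie in a subspace $\mathbb R\times U$ with $\dim U=2$. The projection preserves this subspace, and there it is isometrically equivalent to the $2\times2$ semidefinite projection. Lemma 3 gives the scales $|t\pm\|x\||/\sqrt2$, which do not depend on $U$.

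A block of dimension $n_j$ thus has at most $3n_j$ scales and constant at most $15\sqrt{n_j}$. Take the union of the scales and add the squared errors over the blocks. ∎

The next result shows that no explicit formula for the proximal mapping is needed. We use semialgebraic selection and cell decomposition [9], and the following chain rule. If $P$ is locally Lipschitz and semialgebraic and $y(\cdot)$ is a $C^1$ curve, then for almost every $r$,

$$(P\circ y)'(r)=Vy'(r)\qquad\text{for all }V\in\partial P(y(r)). \tag{7}$$

This is [8, Theorem 5.8] applied to each coordinate of $P$, since the rows of $V$ are Clarke subgradients of the coordinates.

**Theorem 2.** *If $\Psi$ is convex, proper, closed and semialgebraic, there are $N,C,\alpha$, depending only on $\Psi$, such that $\operatorname{prox}_{\tau\Psi}$ has type $(N,C,\alpha,\infty)$ for every $\tau>0$.*

*Proof.* Write $P=\operatorname{prox}_{\tau\Psi}$ and treat $p=(\tau,z)$ as a parameter. Define

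$$e(p,r)=\frac1r\max\{\|P(y)-P(z)-V(y-z)\|:\ \|y-z\|=r,\ V\in\partial P(y)\}.$$

The maximum is attained, and $e$ is semialgebraic with values in $[0,2]$. Choose a semialgebraic maximizer $y(p,r)$, and put

$$a(r)=\frac{y(p,r)-z}{r},\qquad b(r)=\frac{P(y(p,r))-P(z)}{r}.$$

Both vectors lie in the unit ball.

Cell decomposition gives a number $N$ and a semialgebraic family of sets $S(p)\subset(0,\infty)$, with $1\le|S(p)|\le N$, such that on each component of $(0,\infty)\setminus S(p)$:

- $e(p,\cdot)$ is continuous, and $a$ and $b$ are $C^1$;
- for each coordinate $c$ of $(a,b)$, the function $rc'(r)$ is monotone and has constant sign.

On such a component, (7) reads $b+rb'=V(a+ra')$. Hence

$$e(p,r)\le\|ra'(r)\|+\|rb'(r)\| \tag{8}$$

almost everywhere, and by continuity everywhere on the component.

Suppose that $\Lambda>1$ and that $(r/\Lambda,r\Lambda)$ avoids $S(p)$. By monotonicity, $|tc'(t)|\ge|rc'(r)|$ throughout one of the intervals $(r/\Lambda,r)$ and $(r,r\Lambda)$. Integrating $c'$ over that interval gives $|rc'(r)|\ln\Lambda\le2$. Therefore (8) shows that

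$$\Phi(\Lambda):=\sup\{e(p,r):\ (r/\Lambda,r\Lambda)\cap S(p)=\emptyset\}\le\frac{4\sqrt n}{\ln\Lambda},$$

where the supremum is over both $p$ and $r$.

The function $\Phi$ is semialgebraic, is bounded by 2 on $[1,\infty)$, and tends to zero. It therefore decays at least like a power: $\Phi(\Lambda)\le C\Lambda^{-\alpha}$ for some $C\ge1$ and $\alpha\in(0,1]$. Taking $\Lambda=1/\omega(r,S(p))$ gives $e(p,r)\le C\omega(r,S(p))^\alpha$.

Finally, $r\,\omega(r,S)^\alpha$ is nondecreasing in $r$ because $\alpha\le1$. The bound on spheres thus implies the bound on balls. ∎

The loss adds at most one scale.

**Lemma 4.** *If $P=\operatorname{prox}_{\Psi/L}$ has type $(N,C,\alpha,\infty)$ and $\nabla^2f$ is $L_2$-Lipschitz, then $G$ has type $(N+1,\,C+1,\,\alpha,\,L/L_2)$, where $L/0=\infty$.*

*Proof.* For $J=I-Vg'(y)$, the error $G(y)-G(x)-J(y-x)$ equals

$$-\big[P(g(y))-P(g(x))-V(g(y)-g(x))\big]-V\big[g(y)-g(x)-g'(y)(y-x)\big].$$

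Since $g$ is nonexpansive, $E_G(x,r)\le E_P(g(x),r)+L_2r^2/(2L)$. If $L_2>0$, add $L/L_2$ to the critical scales of $P$ at $g(x)$. ∎

## 4 Uniform Superlinear Convergence

Suppose that $G$ has type $(N,C,\alpha,R)$, and fix $x^*\in\Omega$. We may assume that $S(x^*)$ is nonempty. We measure progress in digits, and define

$$D(u)=\operatorname{dist}\Big(u,\ \{-\log s:s\in S(x^*)\}\cup(-\infty,-\log R]\Big),$$

where the half-line is empty if $R=\infty$. The function $D$ is 1-Lipschitz, and Definition 1 gives

$$E_G(x^*,2^{-u})\le C\,2^{-u}\,2^{-\alpha D(u)}\qquad\text{whenever }D(u)>0. \tag{9}$$

Both of our algorithms gain a number of digits proportional to $D$. The following lemma counts their steps.

**Lemma 5.** *Let $h>0$, $W\ge0$ and $\beta\in(0,1]$. Let $u_0<\dots<u_k\le u_0+U$ satisfy*

$$u_{t+1}-u_t\ge h+\beta\,(D(u_t)-W)_+\qquad(t<k),$$

*and put $K=(-\log R-u_0)_+$. At most $K/h+N(2W/h+1)$ indices satisfy $D(u_t)\le W$. The number of other indices is at most*

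$$2N\big(1+\beta^{-1}\log(1+U/h)\big),$$

*and at most $N(2+\log(1+U/h))$ if $\beta=1$.*

*Proof.* The points are $h$-separated. Those with $D(u_t)\le W$ lie in at most $N$ intervals of total length at most $K+2NW$. This proves the first claim.

Classify each other index by a nearest point $b\in-\log S(x^*)$ and by the side of $b$ on which $u_t$ lies. Put $d_t=h/\beta+|u_t-b|-W>h/\beta$. If $t<t'$ belong to the same class, then

$$|d_{t'}-d_t|=u_{t'}-u_t\ge\beta d_t.$$

In increasing order, the values $d_t$ in a class therefore grow by factors of at least $1+\beta$. Their range is at most $U$. A class with $m$ elements thus satisfies $(h/\beta)((1+\beta)^{m-1}-1)\le U$. Since $\log(1+\beta)\ge\beta$, we obtain $m\le1+\beta^{-1}\log(1+U/h)$.

If $\beta=1$, two indices in a class to the left of $b$ would give $d_{t'}\le0$. Each such class then has at most one element. ∎

### 4.1 Strongly Convex Losses

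For strongly convex $f$, the ordinary semismooth Newton method with a simple safeguard already has a uniform rate.

> **Algorithm 1: Safeguarded semismooth Newton method**
>
> For $t=0,1,\dots$:
>
> 1. Pick $J\in\mathcal J(x^t)$ and set $y=x^t-J^{-1}G(x^t)$.
> 2. If $\|G(y)\|\le\frac12\|G(x^t)\|$, set $x^{t+1}=y$. Otherwise set $x^{t+1}=\mathrm{Halve}(x^t,\|G(x^t)\|)$.

**Theorem 3.** *Let $f$ be $\mu$-strongly convex and let $G$ have type $(N,C,\alpha,R)$. Put*

$$W=\alpha^{-1}\log(8\kappa^2C),\qquad K=\log_+\big(2\kappa\|G(x^0)\|/R\big).$$

*For every $x^0$, Algorithm 1 calls Halve at most $K+N(2W+1)$ times in its entire run. For $\varepsilon\in(0,1)$, it reaches $\|G(x^t)\|\le\varepsilon\|G(x^0)\|$ within*

$$K+N(2W+3)+c_\alpha N\log\log(4/\varepsilon)$$

*iterations, where $c_1=1$ and $c_\alpha=2/\alpha$ for $\alpha<1$.*

*Proof.* We have $\|Vg'(x)\|\le1-\mu/L$, so $J$ is invertible and $\|J^{-1}\|\le\kappa$. Let $x^*$ be the solution. While $G(x^t)\ne0$, define $u_t=-\log(2\kappa\|G(x^t)\|)$. Lemma 1 gives $\|x^t-x^*\|<2^{-u_t}$.

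Suppose that $D(u_t)>W$. From $y-x^*=J^{-1}(J(x^t-x^*)-G(x^t))$ and (9),

$$\|G(y)\|\le2\|y-x^*\|\le4\kappa^2C\,2^{-\alpha D(u_t)}\|G(x^t)\|=2^{-1-\alpha(D(u_t)-W)}\|G(x^t)\|.$$

The Newton point is then accepted. Every iteration at least halves the residual, so in all cases

$$u_{t+1}-u_t\ge1+\alpha(D(u_t)-W)_+.$$

Apply Lemma 5, with $h=1$, $\beta=\alpha$ and $U=\log(1/\varepsilon)$, to the iterates that have not reached the target. The resulting bound on calls to Halve is independent of $\varepsilon$, so it holds for the entire run. ∎

The proof uses only the first inequality in (5). Any method that halves the residual can thus serve as the fallback. With proximal gradient steps, stopped once the residual is halved, Algorithm 1 needs no constant other than $L$.

For example, take a strongly convex quadratic loss and the nuclear norm on $p\times p$ matrices. Algorithm 1 then uses $O(p\log(p\kappa)+p\log\log(4/\varepsilon))$ Newton steps and $O(p\kappa\log(p\kappa))$ proximal gradient steps.

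### 4.2 Problems with Nonisolated Solutions

Without strong convexity, $J$ can be singular and a single linearization need not locate a solution. We fit up to $2n$ scalar linearizations instead. The parameter $h$ below is the number of digits that the procedure tries to gain.

> **Algorithm 2: $\mathrm{Fit}(x,\rho,h)$**
>
> Set $b=2^{h/2}\rho$, $\xi=2^{-3h}$, $y_0=x$ and $q_0(y)=\xi^2\|y-x\|^2$. For $i=0,\dots,2n-1$:
>
> 1. If $\|y_i-x\|>b$, report failure.
> 2. Set $e_i=\|G(y_i)\|$. If $e_i\le2^{-h}\rho$, return $y_i$.
> 3. Set $a_i=J_i^\top G(y_i)/e_i$ for some $J_i\in\mathcal J(y_i)$.
> 4. Let $y_{i+1}$ minimize $q_{i+1}(y)=q_i(y)+(e_i+\langle a_i,y-y_i\rangle)^2$.
>
> If the loop ends, report failure.

With rank-one updates of the inverse Hessian of $q_i$, each pass costs one oracle call and $O(n^2)$ operations.

**Lemma 6.** *Let $h,\rho>0$. If some $x^*\in\Omega$ satisfies*

$$\|x-x^*\|\le b/2,\qquad E_G(x^*,2b)\le\xi b/\sqrt{8n},$$

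*then Fit returns a point.*

*Proof.* Suppose that no point is returned, and let $m_i=\min q_i$. Whenever $\|y_j-x\|\le b$, we have $\|y_j-x^*\|<2b$, and hence

$$|e_j+\langle a_j,x^*-y_j\rangle|\le\|G(y_j)-J_j(y_j-x^*)\|\le\xi b/\sqrt{8n}.$$

By induction on $i\le2n$,

$$\xi^2\|y_i-x\|^2\le m_i\le q_i(x^*)\le\xi^2b^2/2. \tag{10}$$

Thus step 1 never reports failure, and all $2n$ passes are completed.

Put $A_i=\xi^2I+\sum_{j<i}a_ja_j^\top$ and $w_i=\langle a_i,A_i^{-1}a_i\rangle$. From $q_i(y)=m_i+\langle y-y_i,A_i(y-y_i)\rangle$ we get

$$m_{i+1}=m_i+\frac{e_i^2}{1+w_i},\qquad\det A_{i+1}=(1+w_i)\det A_i.$$

Since $\|a_i\|\le2$, the trace of $A_{2n}$ is at most $9n$. Therefore $\prod_i(1+w_i)\le(9/\xi^2)^n$. The arithmetic-geometric mean inequality and (10) now yield

$$\min_ie_i^2\le\frac{m_{2n}}{2n}\Big(\prod_i(1+w_i)\Big)^{1/(2n)}\le\frac{3\xi b^2}{4n}<2^{-2h}\rho^2.$$

Step 2 would then have returned a point, a contradiction. ∎

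The outer method adjusts $h$ by doubling and halving.

> **Algorithm 3: Method for nonisolated solutions**
>
> Choose an even integer $h_0\ge2\log(16\kappa Cn)$. Set $x=x^0$, $\rho=\rho_0=\|G(x^0)\|$ and $h=h_0$. Repeatedly call $\mathrm{Fit}(x,\rho,h)$ and update as follows.
>
> 1. If it returns $y$, set $(x,\rho,h)\leftarrow(y,\,2^{-h}\rho,\,2h)$.
> 2. If it fails and $h>h_0$, set $h\leftarrow h/2$.
> 3. If it fails and $h=h_0$, perform $(x,\rho)\leftarrow(\mathrm{Halve}(x,\rho),\,\rho/2)$ a total of $h_0$ times, and set $h\leftarrow2h_0$.

Different solutions have different critical scales, and their union over $\Omega$ can be infinite. The proof below uses only the scales at the limit of the run itself.

**Theorem 4.** *Let $T$ be any nonexpansive mapping on $\mathcal E$ with nonempty fixed point set $\Omega$. Let $G=I-T$ have type $(N,C,\alpha,R)$ with respect to linear mappings of norm at most 2. Assume that $\rho_0>0$ and that, for some $\kappa\ge1$,*

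$$\operatorname{dist}(x,\Omega)\le\kappa\|G(x)\|\qquad\text{whenever }\|G(x)\|\le\rho_0. \tag{11}$$

*Put $K=\log_+(\rho_0/R)$. The iterates of Algorithm 3 converge to a point of $\Omega$, and the entire run makes at most $K+21Nh_0/\alpha$ calls to Halve. For $\varepsilon\in(0,1)$, the algorithm reaches $\|G(x)\|\le\varepsilon\rho_0$ after*

$$O\big(K+\alpha^{-1}N\log\log(4/\varepsilon)\big)$$

*calls to Fit, with an absolute implied constant.*

*Proof.* The algorithm maintains $\|G(x)\|\le\rho\le\rho_0$, so (11) justifies every call to Halve. Call an update of kind 1 or 3 an *advance*. It increases $v=-\log\rho$ by exactly $h$ and then doubles $h$. Consider the infinite run, which contains infinitely many advances.

*Step 1: convergence.* An advance of kind 1 moves $x$ by at most its radius $b=2^{h/2}\rho$. By (5), an advance of kind 3 moves $x$ by at most $4\kappa\rho\le b/4$. The next advance has radius at most $2^h2^{-h}\rho\le b/16$, because $h\ge h_0\ge8$. All later advances therefore move $x$ by at most $b/15$ in total. The iterates converge to a point $x^*$, and $x^*\in\Omega$ because $\rho\to0$. Define $D$ using this point.

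*Step 2: failures occur near critical scales.* Suppose that Fit fails at $(x,\rho,h)$, with radius $b$. If $h>h_0$, the next advance has radius at most $2^{-h/4}b\le b/16$, so $\|x-x^*\|\le b/15$. If $h=h_0$, then $\|x-x^*\|\le b/4+b/15$. In both cases the first hypothesis of Lemma 6 holds, so the second does not.

Let $u=-\log(2b)=v-h/2-1$. By (9), we conclude that

$$\alpha D(u)<3h+\log(2C\sqrt{8n})\le4h.$$

Since $|u-v|\le h$, every failure satisfies

$$D(v)\le5h/\alpha. \tag{12}$$

*Step 3: an invariant.* From the first failure on, every state satisfies $D(v)\le10h/\alpha$. Indeed, after an update of kind 2 this follows from (12). An advance preserves the inequality, because it increases $D(v)$ by at most $h$ and doubles $h$. Each advance from the first failure on therefore increases $v$ by

$$h\ge\max\{h_0,\ \alpha D(v)/10\}=h_0+\frac\alpha{10}\Big(D(v)-\frac{10h_0}\alpha\Big)_+.$$

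*Step 4: counting.* Let $U=\log(1/\varepsilon)$, and count the updates that start with $\rho>\varepsilon\rho_0$. Before the first failure, $h$ doubles at every call, so there are at most $1+\log(1+U)$ advances. For the later advances, apply Lemma 5 with step $h_0$, $\beta=\alpha/10$ and $W=10h_0/\alpha$. It gives $O(K+\alpha^{-1}N\log(2+U))$ advances. Updates of kind 2 cannot outnumber advances, since $h\ge h_0$ throughout. This bounds the calls to Fit.

By (12), advances of kind 3 have $D(v)\le W$. Lemma 5 bounds their number by $K/h_0+21N/\alpha$, independently of $\varepsilon$. Each of them calls Halve $h_0$ times. ∎

### 4.3 Total Running Time

We can now prove the main result.

**Theorem 5.** *Consider (1) with $\nabla^2f$ being $L_2$-Lipschitz, and suppose that (4) holds with $\varrho=\infty$. Let $d_0=\operatorname{dist}(x^0,\Omega)>0$. Run Algorithm 3 with the smallest admissible $h_0$ and the ellipsoid implementation of Halve. For every $\varepsilon\in(0,1)$, it produces an iterate $x$ such that $\hat x=T(x)$ satisfies*

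$$\operatorname{dist}(\hat x,\Omega)\le\varepsilon d_0,\qquad F(\hat x)-F^*\le\tfrac\mu2\varepsilon^2d_0^2.$$

*The work needed consists of steps that each use at most one oracle call and $O(n^2)$ operations. Their number is bounded as follows.*

1. *If $\Psi$ is standard, it is bounded by (3), with an absolute constant.*
2. *If $\Psi$ is semialgebraic, it is at most*
$$c_\Psi\Big(\log\log\frac4\varepsilon+\Big[\log\kappa+\log\Big(2+\frac{L_2d_0}L\Big)\Big]\log\kappa\Big),$$
*where $c_\Psi$ depends only on $\Psi$.*

*Proof.* Lemma 1 gives (11). Lemma 4, with Theorem 1 or Theorem 2, gives the type of $G$. Since $\rho_0\le2d_0$, we have $K\le\log_+(2L_2d_0/L)$.

Apply Theorem 4 with tolerance $\varepsilon/(2\kappa)$. Then $\|G(x)\|\le\varepsilon d_0/\kappa$, and the two accuracy statements follow from Lemma 1 and nonexpansiveness of $T$.

A call to Fit takes at most $2n$ steps, and a call to Halve takes $O(n^2\log\kappa)$ steps. The total is

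$$O\Big(nK+\frac{nN}\alpha\log\log\frac{8\kappa}\varepsilon+n^2\Big(K+\frac{Nh_0}\alpha\Big)\log\kappa\Big).$$

For standard $\Psi$, substitute $N=3n+1$, $\alpha=1$ and $h_0=O(\log(n\kappa))$. For semialgebraic $\Psi$, the numbers $n,N,C,\alpha$ depend only on $\Psi$. ∎

If (4) holds only with a finite radius $\varrho$, the same proof applies provided that $\|G(x^0)\|<\mu\varrho/(2L)$. From any point within a known distance $d$ of $\Omega$, Lemma 2 finds such a start in $O(n^2\log(2+Ld/(\mu\varrho)))$ steps.

Theorem 4 also covers linear, second-order cone and semidefinite programs that satisfy an error bound.

**Corollary 1.** *Consider minimizing $\langle c,x\rangle$ over $\mathcal A\cap\mathcal K$, where $\mathcal A$ is affine and $\mathcal K$ is a product of the cones in Definition 2. Let $\Pi_{\mathcal A}$ and $P$ be the projections onto these sets, and let*

$$T(z)=z-P(z)+\Pi_{\mathcal A}(2P(z)-z-c)$$

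*be the Douglas–Rachford mapping. If $T$ has a fixed point and (11) holds, then Algorithm 3 reduces $\|z-T(z)\|$ by a factor $\varepsilon$ in $O(n^2\log\log(4/\varepsilon)+n^3\log^2(2n\kappa))$ steps.*

*Proof.* Let $Q$ be the linear part of $\Pi_{\mathcal A}$. Up to an additive constant, $T=\frac12[I+(2Q-I)(2P-I)]$. The mapping $2Q-I$ is an isometry and $2P-I$ is nonexpansive. Thus $T$ is nonexpansive, and the linearizations $J=\frac12[I-(2Q-I)(2V-I)]$ with $V\in\partial P(z)$ satisfy $\|J\|\le1$ and $E_G=E_P$. Apply Theorems 1 and 4 and Lemma 2. ∎

## 5 A Matching Lower Bound

In Theorem 3, the number of scales multiplies $\log\log(1/\varepsilon)$, as if quadratic convergence had to start afresh at each scale. We show that this cannot be avoided for mappings of a given type. The proof uses a resisting oracle in the manner of Nemirovsky and Yudin [15].

Let $\mathcal F_N$ be the class of $C^\infty$ functions $f:\mathbb R\to\mathbb R$ such that $\frac12\le f''\le\frac32$, the minimizer lies in $(-1,1)$, and $f'$ has type $(N,8N,1,\infty)$. An evaluation returns $f$ and all its derivatives at one point.

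**Theorem 6.** *For $\varepsilon\in(0,1/4]$, the least worst-case number of evaluations with which a deterministic algorithm can locate the minimizer of every $f\in\mathcal F_N$ with error less than $\varepsilon$ is*

$$N\log\log(1/\varepsilon)\pm O(N\log2N).$$

*Algorithm 1 attains this bound.*

*Proof.* For the upper bound, apply Theorem 3 with $\Psi=0$, $x^0=0$, $L=3/2$, $\kappa=7$ and tolerance $\varepsilon/8$. Each iteration needs one new evaluation. In addition there are $O(N\log2N)$ calls to Halve, each needing $O(1)$ evaluations.

For the lower bound, fix a smooth function $\varphi$ with compact support in $(-1,1)$ such that $\varphi=1$ on $[-\frac12,\frac12]$ and $\int\varphi=0$. Choose $\theta\in(0,\frac14]$ with $\theta\|\varphi'\|_\infty\le\frac12$ and $\theta\|\varphi''\|_\infty\le1$.

We maintain an open interval $I=(c-\ell,c+\ell)$ that contains no past query and on which $f'(x)=x-c$. Initially $f(x)=x^2/2$, $c=0$ and $\ell=1$. There are $N$ rounds of $k$ queries each. Let $I_j$ and $s_j$ be the values of $I$ and $\ell$ at the start of round $j$.

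Given a query $q$ in round $j$, put $a=\theta\ell^2/s_j$ and choose $\sigma\in\{-1,1\}$ with $\sigma(q-c)\le0$. Add

$$-\sigma a\,\varphi\big((x-c)/\ell\big)$$

to $f'$, answer the query, and set $(c,\ell)\leftarrow(c+\sigma a,\,a)$. Since $\int\varphi=0$, this changes $f$ only on a compact subset of the old interval, so earlier answers remain valid. The new interval excludes $q$ and lies where the added function is constant. The invariant is therefore preserved.

Each round multiplies $\ell$ by $\theta^{2^k-1}$. At the end, the minimizer is $c$, and all $Nk$ queries are at distance at least $\theta^{N(2^k-1)}$ from it.

We next check that $f\in\mathcal F_N$. The derivatives of the added functions have disjoint supports and are bounded by $\frac12$, so $\frac12\le f''\le\frac32$. The sum $\psi_j$ of the functions added in round $j$ is supported in $I_j$ and satisfies

$$|\psi_j|\le s_j/2,\qquad|\psi_j'|\le1/2,\qquad|\psi_j''|\le1/s_j.$$

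Fix $z$, and let $d=\operatorname{dist}(z,I_j)$ and $s=s_j+d$. For every $r$,

$$E_{\psi_j}(z,r)\le s_j+\tfrac12(d+2s_j)\le2s.$$

For $r<s/2$, this error is zero if $d\ge s_j$, and is at most $r^2/(2s_j)\le r^2/s$ if $d<s_j$. Hence $E_{\psi_j}(z,r)\le8r\,\omega(r,\{s\})$ for all $r$. Summing over $j$ shows that $f'$ has type $(N,8N,1,\infty)$.

Finally, count the output as a last query and take

$$k=\Big\lfloor\log\frac{\log(1/\varepsilon)}{N\log(1/\theta)}\Big\rfloor.$$

If $k<1$, the claimed lower bound is trivial. Otherwise all of the first $Nk$ queries have error at least $\varepsilon$, and $Nk\ge N\log\log(1/\varepsilon)-O(N\log2N)$. ∎

Theorem 6 concerns the class $\mathcal F_N$. It does not show that the factor $N$ is necessary for any particular standard regularizer.

## 6 Conclusions

For convex losses with Lipschitz gradient and Hessian and for convex semialgebraic regularizers, quadratic growth yields a running time that depends on the accuracy through $\log\log(1/\varepsilon)$. The bound requires no identification of an active manifold. For standard regularizers, its other factors are polynomial in the dimension and in the logarithms of the problem constants. When the loss is strongly convex, the modulus $\mu$ can be taken from the loss alone, so the bound does not deteriorate as a solution approaches degeneracy. Otherwise $\mu$ may itself depend on the solution set, and it enters only through its logarithm.

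Our results assume exact arithmetic and exact proximal mappings, and do not address bit complexity. The constants in Theorem 2 are not explicit. We leave open whether a polynomial bound of the form (3) holds under growth of higher than quadratic order.

## References

1. A. Alphonse, P. Dvurechensky, C. Sirotenko. Skip the Hessian, keep the rates: globalized semismooth Newton with lazy Hessian updates. arXiv:2602.08069, 2026.
2. K. S. Azoury, M. K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Mach. Learn.* 43, 2001.
3. A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.
4. J. Bolte, A. Daniilidis, A. S. Lewis. Tame functions are semismooth. *Math. Program.* 117, 2009.
5. V. Charisopoulos, D. Davis. A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611, 2022.
6. J. Cheeger, A. Naber. Lower bounds on Ricci curvature and quantitative behavior of singular sets. *Invent. Math.* 191, 2013.
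7. F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.
8. D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20, 2020.
9. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
10. D. Drusvyatskiy, A. S. Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. *Math. Oper. Res.* 43, 2018.
11. F. Granot, J. Skorin-Kapov. Towards a strongly polynomial algorithm for strictly convex quadratic programs: an extension of Tardos' algorithm. *Math. Program.* 46, 1990.
12. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
13. C.-p. Lee. Accelerating inexact successive quadratic approximation for regularized optimization through manifold identification. arXiv:2012.02522, 2020.
14. C.-p. Lee, S. J. Wright. Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470, 2026.
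15. A. S. Nemirovsky, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
16. T. T. A. Nghia, N. V. Vo, K. V. H. Vu. A globally convergent Newton method with effective sets for convex composite optimization. arXiv:2610.31992, 2026.
17. J. Nutini, M. Schmidt, W. Hare. "Active-set complexity" of proximal gradient: how long does it take to find the sparsity pattern? *Optim. Lett.* 13, 2019.
18. L. Qi, J. Sun. A nonsmooth version of Newton's method. *Math. Program.* 58, 1993.
19. J. Renegar. On the computational complexity of approximating solutions for real algebraic formulae. *SIAM J. Comput.* 21, 1992.
20. D. Sun, J. Sun. Semismooth matrix-valued functions. *Math. Oper. Res.* 27, 2002.
21. É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Oper. Res.* 34, 1986.
22. A. Themelis, P. Patrinos. SuperMann: a superlinearly convergent algorithm for finding fixed points of nonexpansive operators. arXiv:1609.06955, 2016.
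23. S. A. Vavasis, Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.* 74, 1996.
24. Y. Ye. Combining binary search and Newton's method to compute real roots for a class of real functions. *J. Complexity* 10, 1994.
25. Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Math. Oper. Res.* 36, 2011.
26. H. Zeng, W. Ouyang, A. Milzarek. A linesearch-type normal map-based semismooth Newton method for nonsmooth nonconvex composite optimization. arXiv:2602.13000, 2026.
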